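# The Lifetime of the Initial Kernel in Mean-field Two-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Takakura and Suzuki (2024) showed that a two-layer network trained by two-timescale mean-field Langevin dynamics eventually learns a data-dependent kernel and outperforms kernel methods. We determine how long the kernel takes to start changing, for arbitrary labels on polynomially many nearly orthogonal inputs. Let $\Lambda$ be the second-layer weight decay times the squared RKHS norm of the initial ridge estimator. If $\Lambda\ge1$, the kernel changes within time $1/\Lambda$. If $\Lambda$ is polynomially small in the dimension, the kernel is frozen for a stretched-exponential time, although the objective is convex and the width is infinite. Unless the ridge is very small, we identify the logarithm of this time up to constant factors from the moments of the initial second layer. As a consequence, with the hyperparameters of Takakura and Suzuki, their separation from kernel methods can reverse when training time is polynomial.

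## 1 Introduction

A neural network can change its kernel during training, and this is a standard explanation for its advantage over kernel methods. Takakura and Suzuki (2024), abbreviated TS below, made the explanation rigorous for two-layer networks. They keep the second layer optimal at all times and train the first layer by mean-field Langevin dynamics (MFLD). They prove that the resulting objective is convex and that the MFLD converges to its minimizer. This minimizer learns, from $O(d\log d)$ samples, function classes for which fixed kernels need $\Omega(d^k)$.

Their bound on the convergence time is exponential in the inverse regularization. It comes from a worst-case perturbation argument, so it leaves open whether a useful kernel appears much earlier. We therefore ask:

*Given a training set, how long does the MFLD keep the kernel it started with?*

We answer this without a model for the labels. Our contributions are the following.

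- **A threshold.** The norm of the initial kernel ridge estimator decides, up to a polylogarithmic factor, whether the kernel changes at once or stays frozen for superpolynomial time (Theorem 3.1).
- **Matching bounds on the exponent.** Under a lower bound on the ridge, the lifetime is $\exp(\Theta(p_*))$ up to a polynomial factor. Here $p_*$ is the first order at which the moments of the initial second layer exceed Gaussian moments (Theorem 3.3). For random inputs this covers lifetimes up to $\exp(d^\beta)$, for any $\beta<1$.
- **A limit on the separation from kernel methods.** With the hyperparameters of TS, a parity of odd degree $k\ge3$ is not learned in polynomial time from $d^{k+1-\epsilon}$ samples. The minimizer needs $O(d)$ samples and a kernel estimator needs $O(d^k)$ (Corollary 4.2).

### 1.1 Related Works

**Mean-field Langevin Dynamics.** Linear convergence under a log-Sobolev inequality is due to Nitanda et al. (2022) and Chizat (2022). For the two-timescale dynamics, Wang et al. (2024) obtained faster annealing and polynomial local rates for a single-neuron teacher. Barboni et al. (2025) studied the noiseless version. Mousavi-Hosseini et al. (2024) and Shang et al. (2026) obtained nearly optimal sample complexity for index models with other variants of the MFLD. We know of no earlier superpolynomial lower bound for the dynamics of TS.

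**Lazy Training.** Chizat et al. (2019) and Chen et al. (2020) keep the kernel nearly constant by scaling the model so that the data are fitted near the initialization. Our results also apply when the unique minimizer has a very different kernel.

**Metastability.** The closest rigorous work is that of Ben Arous et al. (2020), who proved stretched-exponential lower bounds for Langevin dynamics in tensor PCA through free energy wells. Gheissari et al. (2026) found sharp mixing exponents for spiked matrices. Rubin et al. (2024) used methods of statistical physics to describe a first-order transition in two-layer networks, with essentially the single-neuron potential that appears below. The picture of an entropic barrier comes from these works, which describe it through a few planted directions. Arbitrary labels provide no such directions, and our potential changes with the law of the neurons. Exit times that grow with the number of particles (Monmarché, 2025) have a different cause, namely non-convexity of the free energy.

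### 1.2 Notations

We put $D=d+1$ and $\gamma=N(0,I_D)$, and $Z$ denotes a standard normal variable. The Euclidean norm is $|\cdot|$ and the $L^p(\gamma)$ norm is $\|\cdot\|_p$. Inside the latter, vectors are measured in Euclidean norm and matrices in operator norm. We write $\mathcal LF=\operatorname{tr}\nabla^2F-\theta\cdot\nabla F$.

Positive constants $c,C$ depend only on parameters declared fixed, and $d$ is large in terms of these parameters. The constants never depend on $n$, the labels, $\lambda$ or $\lambda_a$.

## 2 Problem Settings

### 2.1 Two-timescale Limit

We use the model of TS with one output, squared loss and neurons $h(x;w)=\tanh(u\cdot x+b)$, where $w=(u,b)$. The data are $(x_i,y_i)_{i\le n}$, and $Y=(y_i)$. The temperature is $\lambda>0$ and the weight decays are $\lambda_a,\lambda_w>0$. Put
$$\bar\lambda_a=\lambda\lambda_a,\qquad \kappa=\lambda\bar\lambda_a .$$

The first layer starts from $N(0,I/\lambda_w)$. We take $\lambda_w=D/\tau^2$ with $\tau>0$ fixed, so that the initial preactivations have order one. In the variable $\theta=\sqrt{\lambda_w}\,w$, the initial law is $\gamma$ and
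$$h_i(\theta):=h(x_i;w)=\sigma(e_i\cdot\theta),\qquad \sigma(z)=\tanh(\tau z),\qquad e_i=(x_i,1)/\sqrt D .$$

A first-layer distribution $\mu$ induces the kernel $k_\mu(x,x')=\int h(x;\cdot)h(x';\cdot)\,d\mu$, with RKHS $\mathcal H_\mu$ and kernel matrix $\hat\Sigma_\mu$. The optimal second layer and its regularized risk are
$$a_\mu=\sum_i\big[(\hat\Sigma_\mu+n\bar\lambda_aI)^{-1}Y\big]_i\,h_i,\qquad U(\mu)=\frac{\bar\lambda_a}2\,Y^\top(\hat\Sigma_\mu+n\bar\lambda_aI)^{-1}Y .$$
The functional $U$ is convex, with first variation $-\bar\lambda_aa_\mu^2/2$ (TS, Theorem 3.1).

### 2.2 Mean-field Langevin Dynamics

We measure time by $s=\lambda\lambda_wt$, where $t$ is the time variable of TS. Their dynamics becomes
$$d\theta_s=(-\theta_s+\nabla V_s(\theta_s))\,ds+\sqrt2\,dB_s,\qquad V_s=\tfrac12\alpha_s^2,\qquad \alpha_s=\sqrt{\lambda_a}\,a_{\mu_s},$$
where $\mu_s$ is the law of $\theta_s$ and $\mu_0=\gamma$. The network is $f_s(x)=\int a_{\mu_s}h(x;\cdot)\,d\mu_s$. In particular, $f_0$ is the kernel ridge estimator for the initial kernel.

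Let $\rho_s=d\mu_s/d\gamma$ and $I_s=\int|\nabla\log\rho_s-\nabla V_s|^2d\mu_s$. We use the standard dissipation identity of the MFLD (Hu et al., 2019; Chizat, 2022):
$$\mathrm{KL}(\mu_s\|\gamma)+\int_0^sI_r\,dr=\frac{U(\gamma)-U(\mu_s)}\lambda. \tag{1}$$
For $|y_i|\le1$, Lemma 3.5 and Theorem 3.7 of TS bound the relaxation time by $\exp(2/\kappa)$ in these units.

### 2.3 Lifetime of the Initial Kernel

We measure the change of the kernel relative to its initial value in every direction:
$$\Delta(\mu)=\big\|\hat\Sigma_\gamma^{-1/2}\hat\Sigma_\mu\hat\Sigma_\gamma^{-1/2}-I\big\|_{\rm op},\qquad T=\inf\{s:\Delta(\mu_s)\ge\eta\}.$$
Here $\eta\in(0,1/4]$ is a small constant chosen in the proof of Theorem 3.1. The matrix $\hat\Sigma_\gamma$ is invertible by Proposition 3.4 below.

Fix $\beta\in(0,1)$ and an integer $K\ge1$, and put $Q=d^\beta\log d$. Section 3 and Appendices A and B assume the following.

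**Assumption 2.1.** We have $n\le d^K$ and $|x_i|^2=d$ for all $i$. The Gram matrix of any at most $2Q$ of the vectors $e_i$ is within $d^{-1/K}$ of the identity in operator norm.

We also write $\omega=\|\frac1n\sum_ie_ie_i^\top\|_{\rm op}$. For $n\le d^K$ independent uniform points of $\{\pm1\}^d$, the assumption holds with probability $1-o(1)$ if $K>2/(1-\beta)$. If also $n\ge d$, then $\omega\le C/d$ with probability $1-o(1)$ (Appendix C.1).

## 3 Lifetime Analysis

### 3.1 A Threshold for Kernel Learning

Define
$$\Lambda=\lambda_a\|f_0\|_{\mathcal H_\gamma}^2=\|\alpha_0\|_2^2 .$$
This number can be computed by one kernel ridge regression before training.

**Theorem 3.1.** There are constants $\eta,c>0$ such that the following hold for all $Y\in\mathbb R^n$ and $\lambda,\lambda_a>0$.

(a) If $\Lambda\ge1$, then $T\le1/\Lambda$.

(b) If $\Lambda\le c$, then $T\ge c\,n^{-2}\exp\big(c\min\{\Lambda^{-c},d^\beta\}\big)$.

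The proof is in Appendix B.2. Thus $T$ is superpolynomial once $\Lambda\le(\log d)^{-C}$, and it is at least $\exp(d^{\Omega(1)})$ when $\Lambda=d^{-\Omega(1)}$.

The drift is small only on average in (b). An infinitely wide network may contain neurons with very large potential from the start, and these affect all other neurons through the second layer. The proof controls this feedback over the whole time interval.

### 3.2 The Exponent of the Lifetime

The threshold involves the second moment of $\alpha_0$. The exponent is determined by its higher moments.

**Definition 3.2.** The *critical moment* of the training set is
$$p_*=\min\Big\{d^\beta,\ \inf\big\{p\ge2:\lambda_a\|a_\gamma\|_p^2\ge p\big\}\Big\}.$$

Up to constants in the inequality, this compares $a_\gamma$ with $N(0,1/\lambda_a)$, the Gaussian law associated with the second-layer weight decay.

**Theorem 3.3.** There are constants $c,C>0$ such that, for all $Y$, $\lambda$ and $\lambda_a$ with $\Lambda\le c\min\{1,\bar\lambda_a/\omega\}$,
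$$T\ge c\,n^{-2}e^{cp_*},\qquad\text{and}\qquad T\le e^{Cp_*}\quad\text{if }p_*<d^\beta .$$
In particular, $\log T=\Theta(p_*)$ whenever $C\log d\le p_*<d^\beta$.

The proof is in Appendix B.3. For $n\ge d$ random inputs, the condition on the ridge is $\bar\lambda_a\ge C\Lambda/d$.

### 3.3 Moment Inequalities for the Second Layer

Every second layer lies in $\mathcal S=\operatorname{span}\{h_1,\dots,h_n\}$. Both theorems rest on the fact that all elements of $\mathcal S$ satisfy moment inequalities like those of Gaussian polynomials of bounded degree (compare Latała, 2006). Put
$$N_p(\psi)=\frac{\|\psi\|_p}{\sqrt p}+\|\psi\|_2 .$$

**Proposition 3.4.** For every $\psi=\sum_iv_ih_i$ and $2\le p\le q\le Q$:

(i) $|v|\le C\|\psi\|_2$, and hence $\|\psi\|_\infty\le C\sqrt n\,\|\psi\|_2$.

(ii) $\|\nabla\psi\|_p\le CN_p(\psi)$.

(iii) $N_q(\psi)\le C(q/p)^CN_p(\psi)$.

(iv) $N_p(\psi)\le C\sqrt p\,\|\psi\|_q/q+C\|\psi\|_2$.

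(v) $\|\mathcal L\psi\|_4\le C\|\psi\|_2$.

The proof is in Appendix B.1. Part (iv) says that once the moments of $\psi$ are well above Gaussian moments of the same variance, they grow at least linearly in the order. This is why the two bounds of Theorem 3.3 match.

Part (i) is the familiar self-induced ridge of high-dimensional kernels (Ghorbani et al., 2021). The other parts combine three known ideas. The first is Gaussian rotation (Pisier, 1986), which Eskenazis and Ivanisvili (2020) used for Bernstein inequalities for polynomials. The second is a moment expansion for weakly correlated Gaussians, as in Taqqu (1977). The third is iteration of the inequality of Aida and Stroock (1994), as in Götze and Sambale (2020).

## 4 Generalization Error and Comparison with Kernel Methods

In this section the data are i.i.d., $x$ is uniform on $\{\pm1\}^d$, and $n\le d^K$. Let $f^\circ(x)=\mathbb E[y\mid x]$ and $\mathcal R(f)=\mathbb E(f(x)-f^\circ(x))^2$.

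### 4.1 Targets with Small Initial Alignment

Let $A_0=\mathbb E[f^\circ(x)k_\gamma(x,x')f^\circ(x')]$ for independent $x,x'$. This is the numerator of the kernel alignment of TS at initialization.

**Theorem 4.1.** Fix $\epsilon>0$. Suppose that $|y|\le1$, $\lambda\le1$ and
$$\kappa\ge d^\epsilon(A_0+1/n).$$
Then, with probability $1-o(1)$, for all $s\le\exp(d^c)$,
$$\mathcal R(f_s)\ge\mathcal R(0)-Cd^{-\epsilon/4}.$$

The proof is in Appendix C.2. The term $1/n$ is needed to freeze the kernel. Indeed, if $\bar\lambda_a\ge1$ and $|y_i|=1$, then Proposition 3.4(i) and $\|\hat\Sigma_\gamma\|_{\rm op}\le n$ give $\Lambda\ge c/(n\kappa)$. For $\kappa\le c/n$, the kernel then moves at once for every labeling, including pure noise.

Recall that the KL-restricted Barron space $\mathcal B_M$ of TS consists of the functions $\int a\,h(x;\cdot)\,d\mu$ with $\mathrm{KL}(\mu\|\gamma)\le M$. Its norm is the infimum of $\|a\|_{L^2(\mu)}$ over such representations. Suppose that the labels are noiseless and $\|f^\circ\|_{\mathcal B_M}^2\le R$, with $R\ge1$. Theorem 4.4 of TS sets
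$$\lambda=n^{-1/2},\qquad\lambda_a=2M/R. \tag{2}$$
It shows that, with probability $1-\delta$, the minimizer of $U+\lambda\,\mathrm{KL}(\cdot\|\gamma)$ has risk $O\big((R+1)\sqrt{(M+1+\log(1/\delta))/n}\big)$.

**Corollary 4.2.** Fix an odd $k\ge3$ and $\epsilon\in(0,1/2)$, and let $y=f^\circ(x)$ be the product of the first $k$ coordinates of $x$. Then $\|f^\circ\|^2_{\mathcal B_M}\le R$ for $M=d$ and a constant $R$. Use the hyperparameters (2) and let $d^{1+\epsilon}\le n\le d^{k+1-\epsilon}$. With probability $1-o(1)$:

- the minimizer has risk $o(1)$;
- $\mathcal R(f_s)\ge1-o(1)$ for all $s\le\exp(d^c)$;
- if $n\ge d^{k+\epsilon}$, a kernel estimator that does not know the relevant coordinates has risk $o(1)$.

The proof is in Appendix C.3. Here $s$ and $t$ differ by a polynomial factor. No sharper analysis can therefore give Theorem 4.4 of TS a polynomial training time.

### 4.2 Lifetimes for Polynomial Targets

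We identify a function on the cube with its multilinear extension, so that its Gaussian norms are defined.

**Theorem 4.3.** Fix an odd $k\ge3$ and $2\le j\le k$. Let $y=f^\circ(x)$ be homogeneous of degree $k$, with $\|f^\circ\|_2=1$ and $\|f^\circ\|_p=\Theta(p^{j/2})$ for $2\le p\le\sqrt d$, where the implied constants are fixed. Suppose that
$$(\log d)^k\le\kappa d^k\le d^{1/(2k)},\qquad n\kappa\ge d^{2/3},\qquad\bar\lambda_a\ge1/d .$$
Then, with probability $1-o(1)$,
$$\log T=\Theta\big((\kappa d^k)^{1/(j-1)}\big).$$

The proof is in Appendix C.4. For example, let $r=\lfloor(d-1)/2\rfloor$ and consider
$$z\mapsto z_1z_2z_3\qquad\text{and}\qquad z\mapsto\frac{z_1}{\sqrt r}\sum_{l\le r}z_{2l}z_{2l+1}.$$
The first has $j=3$. Under $\gamma$, the second is distributed as a product of two standard normals and $\chi_r/\sqrt r$, all independent, so it has $j=2$. Their lifetimes are $\exp(\Theta(\sqrt{\kappa d^3}))$ and $\exp(\Theta(\kappa d^3))$.

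Both targets are purely cubic. They also have the same initial alignment, because $k_\gamma$ depends only on $x\cdot x'$. Degree and kernel alignment therefore do not determine the lifetime.

## 5 Conclusion

For arbitrary labels, the norm of the initial ridge estimator locates the threshold for kernel learning in polynomial time, and the moments of the initial second layer give the exponent of the waiting time. Our results concern infinite width, continuous time and initial preactivations of order one. The upper bounds show that the kernel changes, and make no claim that the test error has decreased by then. The exact exponent for ridges below the range of Theorem 3.3 remains open.

## A Auxiliary Lemmas

We use the Gaussian Poincaré and log-Sobolev inequalities, $\operatorname{Var}_\gamma F\le\|\nabla F\|_2^2$ and $\operatorname{Ent}_\gamma F^2\le2\|\nabla F\|_2^2$. Elements of $\mathcal S$ are odd, so they have mean zero. Throughout, "$s\le T$" refers to finite times.

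**Lemma A.1** (Aida and Stroock, 1994). For Lipschitz $F$ and $p\ge2$, we have $\frac d{dp}\|F\|_p^2\le\|\nabla F\|_p^2$. Consequently,
$$\|F\|_p^2\le\|F\|_2^2+(p-2)\|\nabla F\|_p^2 .$$
In particular, a centered $\ell$-Lipschitz function satisfies $\|F\|_p\le\ell\sqrt{p-1}$ and $N_p(F)\le2\ell$.

**Lemma A.2.** For $s\le T$, we have $\|\alpha_s-\alpha_0\|_2\le\sqrt\Lambda/2$, and $\alpha_s-\alpha_0$ is Lipschitz with constant $\ell_0=\tau\sqrt{\omega\Lambda/\bar\lambda_a}$. Moreover,
$$\mathrm{KL}(\mu_s\|\gamma)+\int_0^sI_r\,dr\le\eta\Lambda/2. \tag{3}$$

*Proof.* Let $v^0$ and $v$ be the coefficient vectors of $\alpha_0$ and $\psi=\alpha_s-\alpha_0$. Subtracting the two ridge equations gives
$$(\hat\Sigma_{\mu_s}+n\bar\lambda_aI)v=-(\hat\Sigma_{\mu_s}-\hat\Sigma_\gamma)v^0 .$$
Multiply by $v^\top$ and use $\Delta(\mu_s)\le\eta$ to obtain
$$(1-\eta)\|\psi\|_2^2+n\bar\lambda_a|v|^2\le\eta\|\psi\|_2\sqrt\Lambda .$$
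Since $\eta\le1/4$, this gives $\|\psi\|_2\le\sqrt\Lambda/2$ and $n\bar\lambda_a|v|^2\le\Lambda$. The Lipschitz bound follows from the inequality, valid for any coefficients,
$$\Big|\nabla\sum_iv_ih_i\Big|=\Big|\sum_iv_i\sigma'(e_i\cdot\theta)e_i\Big|\le\tau\sqrt{n\omega}\,|v|. \tag{4}$$
By convexity, $(U(\gamma)-U(\mu_s))/\lambda\le\frac12\int\alpha_0^2\,d(\mu_s-\gamma)\le\eta\Lambda/2$. Now (1) gives (3). ∎

The next lemma allows any time dependence of the drift, subject to a bound on its first $P$ moments.

**Lemma A.3.** Let $W_s(\theta)$ be continuous, bounded, and uniformly Lipschitz in $\theta$. Let $\mu_s$ be the law of the solution of $d\theta_s=(-\theta_s+W_s(\theta_s))ds+\sqrt2\,dB_s$ started from $\gamma$. Suppose that $P\ge4$ and that, for all $r\le s$,
$$\|W_r\|_2\le\varepsilon,\qquad\|W_r\|_p\le\sqrt p/40\quad(2\le p\le P).$$
Then every bounded $F$ satisfies
$$\Big|\int F\,d(\mu_s-\gamma)\Big|\le2\varepsilon\|F\|_2+\sqrt s\,e^{-P/5}\|F\|_\infty .$$

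*Proof.* We may assume $\varepsilon\le1/2$. Let $\tilde W$ be the pointwise projection of $W$ onto the ball of radius $\ell=e\sqrt P/40$. Then $\|\tilde W_r\|_p\le e\sqrt p/40$ for every $p\ge2$. Using $m!\ge(m/e)^m$, we get
$$\int e^{12|\tilde W_r|^2}d\gamma\le\sum_{m\ge0}\Big(\frac{24e^3}{1600}\Big)^m\le2 .$$
Let $(1+g_r)\gamma$ be the law of the process driven by $\tilde W$. Then $g_0=0$ and each $g_r$ is centered. The variational formula for entropy, followed by the log-Sobolev and Poincaré inequalities, gives
$$12\int g^2|\tilde W|^2d\gamma\le\operatorname{Ent}_\gamma g^2+(\log2)\|g\|_2^2\le3\|\nabla g\|_2^2 .$$
The energy identity for the Fokker–Planck equation therefore yields
$$\frac d{dr}\|g\|_2^2=-2\|\nabla g\|_2^2+2\int(1+g)\tilde W\cdot\nabla g\,d\gamma\le-\|\nabla g\|_2^2+2\varepsilon\|\nabla g\|_2\le-\tfrac12\|g\|_2^2+2\varepsilon^2 .$$
Hence $\|g_r\|_2\le2\varepsilon$ and $\|1+g_r\|_2\le2$.

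To remove the truncation, note that
$$\int|W-\tilde W|^4d\gamma\le\ell^{4-P}\|W\|_P^P\le\ell^4e^{-P}.$$
By Girsanov's theorem and Cauchy–Schwarz, the relative entropy of the truncated path law with respect to the original one is
$$\frac14\int_0^s\!\int|W_r-\tilde W_r|^2(1+g_r)\,d\gamma\,dr\le\frac s2\,\ell^2e^{-P/2}.$$
By Pinsker's inequality, the densities at time $s$ differ in $L^1(\gamma)$ by at most $\ell\sqrt s\,e^{-P/4}\le\sqrt s\,e^{-P/5}$. Combining this with $\|g_s\|_2\le2\varepsilon$ proves the lemma. ∎

Put $L=K^2+1$ and $\delta=2d^{-1/K}$. For large $d$, we have $\delta<1$ and $n\delta^L\le1$. For independent $\theta,\theta'\sim\gamma$, let $\xi_i=(e_i\cdot\theta,e_i\cdot\theta')\in\mathbb R^2$.

**Lemma A.4.** Under $N(0,I_2)$, let $\Gamma:\mathbb R^2\to\mathbb R$ be orthogonal to all polynomials of degree less than $L$, and let $\|\Gamma\|_m\le m$ for all $m\ge2$. Then, for $v\in\mathbb R^n$ and $2\le q\le Q$,
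$$\Big\|\sum_iv_i\Gamma(\xi_i)\Big\|_q\le C\big(\sqrt q\,|v|+q|v|_\infty\big).$$

*Proof.* Let $\mathcal J$ be a set of at most $2Q$ indices. By Assumption 2.1, its Gram matrix equals $(1-\delta)I+\delta G$ with $\frac12I\preceq G\preceq\frac32I$. Thus $(\xi_i)_{i\in\mathcal J}$ has the law of $(\sqrt{1-\delta}\,Z_i+\sqrt\delta\,\zeta_i)_{i\in\mathcal J}$, where the $Z_i$ are independent $N(0,I_2)$ vectors and $\zeta\sim N(0,G\otimes I_2)$ is independent of them.

The Mehler operator $\mathcal MF(z)=\mathbb EF(\sqrt\delta z+\sqrt{1-\delta}\,Z_1)$ multiplies the Hermite component of degree $l$ by $\delta^{l/2}$. The density of $\zeta$ is at most $3^{|\mathcal J|}$ times that of $N(0,\frac32I)$. Also, $\mathbb E_{N(0,\frac32I_2)}|F|\le\sqrt{4/3}\,\|F\|_2$ by Cauchy–Schwarz. Therefore
$$\Big|\mathbb E\prod_{i\in\mathcal J}F_i(\xi_i)\Big|=\Big|\mathbb E\prod_{i\in\mathcal J}\mathcal MF_i(\zeta_i)\Big|\le\prod_{i\in\mathcal J}4\|\mathcal MF_i\|_2 .$$
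For $F_i=\Gamma$, the factor on the right is at most $8\delta^{L/2}\le8/\sqrt n$. For $F_i=\Gamma^m$ with $m\ge2$, it is at most $4(2m)^m\le11^mm!$.

By rounding up, it suffices to treat even $q\le2Q$. Each term of the multinomial expansion involves at most $q$ indices. For $z>0$ with $22z|v|_\infty\le1$, we obtain
$$\mathbb E\Big(\sum_iv_i\Gamma(\xi_i)\Big)^q\le\frac{q!}{z^q}\prod_i\Big(1+\frac{8z|v_i|}{\sqrt n}+\sum_{m\ge2}(11z|v_i|)^m\Big)\le\frac{q!}{z^q}\,e^{8z|v|+242z^2|v|^2}.$$
Take $z=q/\big(22(\sqrt q\,|v|+q|v|_\infty)\big)$. The last exponent is then at most $q$, and $q!\le q^q$ gives the claim. ∎

## B Proofs for Section 3

### B.1 Proof of Proposition 3.4

**Part (i).** Since $\sigma$ is not a polynomial, it has a nonzero normalized Hermite coefficient $\sigma_l$ of some degree $l\ge L$. For $i\ne j$ we have $|e_i\cdot e_j|\le\delta/2$. Keeping only the component of $\psi$ of degree $l$ gives
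$$\|\psi\|_2^2\ge\sigma_l^2\sum_{i,j}v_iv_j(e_i\cdot e_j)^l\ge\sigma_l^2\big(1-n(\delta/2)^l\big)|v|^2\ge\tfrac12\sigma_l^2|v|^2 .$$

**A derivative estimate.** Let $R_\vartheta$ act on functions of $(\theta,\theta')$ by composition with the rotation
$$(\theta,\theta')\mapsto(\theta\cos\vartheta+\theta'\sin\vartheta,\ \theta'\cos\vartheta-\theta\sin\vartheta).$$
This rotation preserves $\gamma\otimes\gamma$ and rotates each $\xi_i$ by the same angle. We use the same notation for functions on $\mathbb R^2$. Let $\partial$ be the generator of $R_\vartheta$, and put
$$\Pi_m=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm im\vartheta}R_\vartheta\,d\vartheta,\qquad\Pi=\sum_{|m|<L}\Pi_m .$$
Each $\Pi_m$ is a contraction on every $L^q$, and $\Pi_m\partial=\mathrm im\Pi_m$. The orthogonal projection $\Pi$ preserves real functions and fixes polynomials of degree less than $L$.

View $\sigma(z)$ as a function of $(z,z')$. Then $\partial\sigma=z'\sigma'(z)$ and $\partial^2\sigma=z'^2\sigma''(z)-z\sigma'(z)$. For $j=1,2$, the function $\Gamma_j=(1-\Pi)\partial^j\sigma$ therefore satisfies the hypotheses of Lemma A.4 after division by a constant. Since
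$$\partial^j\psi=\sum_{|m|<L}(\mathrm im)^j\Pi_m\psi+\sum_iv_i\Gamma_j(\xi_i),$$
we get $\|\partial^j\psi\|_q\le C(\|\psi\|_q+\sqrt q\,|v|+q|v|_\infty)$.

Now condition on $\theta$. The variable $\partial\psi=\nabla\psi\cdot\theta'$ is centered normal with variance $|\nabla\psi|^2$. The variable $\partial^2\psi=\theta'^\top\nabla^2\psi\,\theta'-\theta\cdot\nabla\psi$ has mean $\mathcal L\psi$. After centering, it is a sum of independent copies of $Z^2-1$ weighted by the eigenvalues of $\nabla^2\psi$. By Jensen's inequality, the conditional $L^q$ norm of this sum is at least $\|\nabla^2\psi\|_{\rm op}\|Z^2-1\|_q$. As $\|Z\|_q\ge c\sqrt q$ and $\|Z^2-1\|_q\ge cq$, we conclude that
$$\sqrt q\,\|\nabla\psi\|_q+q\|\nabla^2\psi\|_q+\|\mathcal L\psi\|_q\le C\big(\|\psi\|_q+\sqrt q\,|v|+q|v|_\infty\big). \tag{5}$$

**Part (ii).** Write $\psi=\psi_1+\psi_2$, where $\psi_1$ contains the $\min\{n,\lceil p\rceil\}$ coefficients of largest absolute value. By Assumption 2.1 and (i), $\psi_1$ is $C\|\psi\|_2$-Lipschitz and $\|\psi_1\|_\infty\le C\sqrt p\,\|\psi\|_2$. The Poincaré inequality gives $\|\psi_1\|_2\le C\|\psi\|_2$, so also $\|\psi_2\|_2\le C\|\psi\|_2$.

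All coefficients of $\psi_2$ are at most $|v|/\sqrt p$ in absolute value. Applying (5) to $\psi_2$ with $q=p$ gives $\|\nabla\psi_2\|_p\le CN_p(\psi)$. This proves (ii).

**Part (iii).** Put $m(r)=\|\psi\|_r^2+r\|\psi\|_2^2$, which is within a factor 2 of $rN_r(\psi)^2$. Lemma A.1 and (ii) give $m'(r)\le Cm(r)/r$. Integrate from $p$ to $q$.

**Part (iv).** Use the decomposition from (ii). Applying (5) to $\psi_2$ at order $q$ gives
$$\|\nabla^2\psi_2\|_p\le\|\nabla^2\psi_2\|_q\le C\big(\|\psi\|_q/q+\|\psi\|_2/\sqrt p\big).$$
Apply Lemma A.1 to $\psi_2$ and then to $|\nabla\psi_2|$. Together with (ii) at order 2, this yields
$$\|\psi_2\|_p\le\|\psi_2\|_2+\sqrt p\,\|\nabla\psi_2\|_2+p\|\nabla^2\psi_2\|_p\le C\frac pq\|\psi\|_q+C\sqrt p\,\|\psi\|_2 .$$
Add $\|\psi_1\|_\infty$ and divide by $\sqrt p$.

**Part (v).** Use (5) with $q=4$, then (i) and (iii). ∎

### B.2 Proof of Theorem 3.1

Since $\nabla V_s=\alpha_s\nabla\alpha_s$, Hölder's inequality and Proposition 3.4(ii) give
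$$\|\nabla V_s\|_p\le C\sqrt p\,N_{2p}(\alpha_s)^2\qquad(2\le p\le Q/2). \tag{6}$$
For $s\le T$, Lemma A.2 and Proposition 3.4(iii) give
$$N_p(\alpha_s)\le Cp^{C_0}\sqrt\Lambda\qquad(2\le p\le Q), \tag{7}$$
where $C_0>0$ is a constant.

**Part (a).** Let $\Lambda\ge1$ and $s\le T$. The constants in this part do not depend on $\eta\le1/4$. Using $\mathcal LV_s=\alpha_s\mathcal L\alpha_s+|\nabla\alpha_s|^2$, Proposition 3.4, (6) and (7), we get
$$\|\mathcal LV_s\|_2+\|\nabla V_s\|_4\le C\Lambda .$$
The Poincaré inequality for the odd function $\alpha_s|\alpha_s|$ gives
$$\|\nabla V_s\|_2\ge\tfrac12\|\alpha_s\|_4^2\ge\Lambda/8 .$$

For smooth compactly supported $F$, let $u_r(\theta)=\mathbb E[F(\theta_s)\mid\theta_r=\theta]$. The backward equation gives $\frac d{dr}\int u_r\,d\gamma=\int u_r\mathcal LV_r\,d\gamma$. Since $|u_r|\le\|F\|_\infty$, it follows that
$$\|\sqrt{\rho_s}-1\|_2^2\le\|\rho_s-1\|_1\le\int_0^s\|\mathcal LV_r\|_1\,dr\le C\Lambda s .$$
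When $I_s<\infty$, Cauchy–Schwarz and integration by parts give
$$\begin{aligned}\sqrt{I_s}\,\|\nabla V_s\|_2&\ge\int\big(\sqrt{\rho_s}\,\nabla V_s-2\nabla\sqrt{\rho_s}\big)\cdot\nabla V_s\,d\gamma\\&=\int\sqrt{\rho_s}\,\big(|\nabla V_s|^2+2\mathcal LV_s\big)d\gamma\ \ge\ \|\nabla V_s\|_2^2-C\Lambda^2\sqrt{\Lambda s}.\end{aligned}$$
The last step uses $\int\mathcal LV_s\,d\gamma=0$ and $\Lambda\ge1$.

Hence there is $c_0\in(0,1]$ such that $I_s\ge\Lambda^2/256$ for $s\le\min\{T,c_0/\Lambda\}$. If $T\ge c_0/\Lambda$, then (3) gives $\eta\ge c_0/128$. We choose $\eta=c_0/256$, which proves (a).

Both lower bounds use the following lemma.

**Lemma B.1.** There is a constant $c_1>0$ with the following property. Suppose that $\Lambda\le c_1$, $4\le P\le d^\beta$, and $N_{2p}(\alpha_s)\le c_1$ for all $2\le p\le P$ and $s\le T$. Then $T\ge cn^{-2}e^{2P/5}$. Moreover, for $s\le T$ and bounded $F$,
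$$\Big|\int F\,d(\mu_s-\gamma)\Big|\le C\Lambda\|F\|_2+\sqrt s\,e^{-P/5}\|F\|_\infty. \tag{8}$$

*Proof.* The coefficient vector of $a_{\mu_s}$ is continuous in $s$ and has norm at most $|Y|/(n\bar\lambda_a)$. Thus $W_s=\nabla V_s$ has the regularity required in Lemma A.3. By (6) and (7), it satisfies the moment hypotheses with $\varepsilon=C\Lambda$ when $c_1$ is small. This gives (8).

Take $F=\psi^2$ with $\psi\in\mathcal S$ and $\|\psi\|_2=1$. Proposition 3.4 gives $\|F\|_2\le C$ and $\|F\|_\infty\le Cn$. The supremum over such $\psi$ of the left side of (8) is $\Delta(\mu_s)$, so
$$\Delta(\mu_s)\le C\Lambda+Cn\sqrt s\,e^{-P/5}.$$
Choose $c_1$ so that $Cc_1\le\eta/2$. If $T<\infty$, then $\Delta(\mu_T)=\eta$ by continuity, and the bound on $T$ follows. ∎

**Part (b).** Take $P=\min\{\Lambda^{-1/(4C_0)},d^\beta\}$. By (7), $N_{2p}(\alpha_s)\le C\Lambda^{1/4}$ for $p\le P$ and $s\le T$. Lemma B.1 applies when $\Lambda$ is small enough. ∎

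### B.3 Proof of Theorem 3.3

By choosing the constant in the hypothesis, we can make $\Lambda$ and $\ell_0$ smaller than any given constant. By continuity in $p$, we have $\|\alpha_0\|_{p_*}\le\sqrt{p_*}$, with equality if $p_*<d^\beta$. By (7), we can also make $p_*$ larger than any given constant.

**Lower bound.** Use Proposition 3.4(iv) with $q=p_*$, together with Lemmas A.1 and A.2. For $s\le T$ and $2\le p\le p_*/2$,
$$N_{2p}(\alpha_s)\le N_{2p}(\alpha_0)+2\ell_0\le C\sqrt{p/p_*}+C\sqrt\Lambda+2\ell_0 .$$
Hence Lemma B.1 applies with $P=cp_*$ for a small constant $c$.

**Upper bound.** Suppose that $p_*<d^\beta$. Put $q=Ap_*$, where the constant $A\ge1$ is chosen below. For large $d$ we have $2q\le Q$. Proposition 3.4(iv) gives
$$1\le N_{p_*}(\alpha_0)\le C\frac{\|\alpha_0\|_q}{\sqrt{Aq}}+C\sqrt\Lambda .$$
Thus $\|\alpha_0\|_q\ge c\sqrt{Aq}$. For $s\le T$, Lemmas A.1 and A.2 then give $\|\alpha_s\|_q\ge A'\sqrt q$, where $A'=c\sqrt A-1$.

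Assume $A'\ge1$. Since $\|\alpha_s\|_2\le1$, Proposition 3.4(iii) gives $\|\alpha_s\|_{2q}\le C\|\alpha_s\|_q$. Let $E=\{|\alpha_s|\ge\|\alpha_s\|_q/2\}$. The Paley–Zygmund inequality for $|\alpha_s|^q$ gives
$$\gamma(E)\ge(1-2^{-q})^2C^{-2q}\ge e^{-2C_1q},$$
where $C_1\ge1$ does not depend on $A$. Choose $A$ so that $A'\ge8\sqrt{C_1}$. Then $V_s\ge8C_1q$ on $E$.

Suppose that $I_s<\infty$, and put $\chi=\sqrt{\rho_s}\,e^{-V_s/2}$ and $\bar\chi=\int\chi\,d\gamma$. Since $V_s\ge0$, the Poincaré inequality gives
$$I_s=4\int|\nabla\chi|^2e^{V_s}d\gamma\ge4\|\chi-\bar\chi\|_2^2 .$$
By Jensen's inequality, (3) and (7),
$$\bar\chi\ge\int\sqrt{\rho_s}\,d\gamma-\tfrac12\|V_s\|_2\ge e^{-\mathrm{KL}(\mu_s\|\gamma)/2}-C\Lambda\ge\tfrac12 .$$
On the other hand, $\int_E\chi^2d\gamma\le e^{-8C_1q}\mu_s(E)\le e^{-8C_1q}$. Restricting to $E$, we obtain
$$\tfrac12\sqrt{I_s}\ge\bar\chi\sqrt{\gamma(E)}-\|\chi1_E\|_2\ge\tfrac12e^{-C_1q}-e^{-4C_1q}\ge\tfrac14e^{-C_1q}.$$
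So $I_s\ge e^{-2C_1q}/4$ for all $s\le T$. By (3), $T\le2\eta\Lambda e^{2C_1q}\le e^{2C_1Ap_*}$. ∎

## C Proofs for Section 4

### C.1 Lemmas for Section 4

**Random inputs.** An $N\times m$ matrix with independent isotropic rows of bounded sub-Gaussian norm has all singular values within $C\sqrt m+r$ of $\sqrt N$, with probability at least $1-2e^{-cr^2}$ (Vershynin, 2012, Theorem 5.39).

Apply this to each $d\times m$ matrix formed by $m\le2Q$ inputs, with $r^2=CQ\log d$, and take a union bound. The bias coordinate changes the normalized Gram matrix by $O(Q/d)$. The total deviation is $O(\sqrt{Q\log d/d})$, which is below $d^{-1/K}$ if $K>2/(1-\beta)$. Applying the same theorem to the rows $(x_i,1)$ gives $\omega\le C/d$ for $n\ge d$.

In the rest of this appendix we take $\beta=1/2$, enlarge $K$ to at least 5, and work on these events.

**The initial second layer.** Define the following functions of $\theta$:
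$$\hat\Phi=\frac1n\sum_iy_ih_i,\qquad\Phi=\mathbb E[f^\circ(x)h(x;\cdot)],\qquad\Xi=\hat\Phi-\Phi .$$
Then $A_0=\|\Phi\|_2^2$.

**Lemma C.1.** We have $\Lambda\le\|\hat\Phi\|_2^2/\kappa$. The function $\alpha_0-\hat\Phi/\sqrt\kappa$ is centered and Lipschitz with constant $\tau\|\hat\Phi\|_2\sqrt{\omega/(\kappa\bar\lambda_a)}$.

*Proof.* The ridge equation reads $\bar\lambda_aa_\gamma=\hat\Phi-\frac1n\sum_if_0(x_i)h_i$. Pairing it with $a_\gamma$ gives
$$\bar\lambda_a\|a_\gamma\|_2^2+\frac1n\sum_if_0(x_i)^2\le\|a_\gamma\|_2\|\hat\Phi\|_2 .$$
Thus $\|a_\gamma\|_2\le\|\hat\Phi\|_2/\bar\lambda_a$ and $\frac1n\sum_if_0(x_i)^2\le\|\hat\Phi\|_2^2/\bar\lambda_a$. Both claims follow from $\alpha_0=\bar\lambda_aa_\gamma/\sqrt\kappa$ and (4). ∎

**Lemma C.2.** Let $k$ be odd. Then $m_k:=\mathbb E\sigma^{(k)}(Z)\ne0$. If $f^\circ$ is homogeneous of degree $k$ with $\|f^\circ\|_2=1$, then for $p\ge2$,
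$$\big\|D^{k/2}\Phi-m_kf^\circ\big\|_p\le Cp^{k+1/2}/\sqrt d .$$
In particular, $A_0\le Cd^{-k}$.

*Proof.* The Fourier transform of $\operatorname{sech}^2$ is $\pi\xi/\sinh(\pi\xi/2)>0$. Hence $\sigma'(z)=\int\cos(\xi z)w(\xi)\,d\xi$ for a positive, exponentially decaying $w$. It follows that $|m_k|=\int\xi^{k-1}e^{-\xi^2/2}w(\xi)\,d\xi>0$.

Write $f^\circ(x)=\sum_{|S|=k}\hat f_Sx^S$, where $x^S$ is the product of the coordinates in $S$. For $X$ uniform on $[-1,1]$, we have $\frac12(F(z)-F(-z))=z\,\mathbb EF'(Xz)$. Applying this in each coordinate of $S$ gives
$$\mathbb E[x^Sh(x;\cdot)]=D^{-k/2}\theta^Sm_S(\theta),\qquad m_S(\theta)=\mathbb E\,\sigma^{(k)}\big(X_S\cdot\theta/\sqrt D\big).$$
Here $X_S\in\mathbb R^D$ has independent coordinates. Those in $S$ are uniform on $[-1,1]$, the last equals 1, and the others are random signs.

Since $\mathbb EX_SX_S^\top\preceq I$, the function $m_S$ is $C/\sqrt D$-Lipschitz. Since $D-k\le|X_S|^2\le D$, its Gaussian mean is $m_k+O(1/D)$. Lemma A.1 gives $\|m_S-m_k\|_p\le C\sqrt{p/d}$.

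The function $m_S$ does not depend on the signs of $\theta_1,\dots,\theta_d$. Bonami's inequality bounds the $L^p$ norm of a degree-$k$ polynomial in random signs by $p^{k/2}$ times its $L^2$ norm. Apply it to these signs, and then use Minkowski's inequality in $L^{p/2}$ and $\sum_S\hat f_S^2=1$:
$$\Big\|\sum_S\hat f_S\theta^S(m_S-m_k)\Big\|_p\le p^{k/2}\max_S\|\theta^S\|_{2p}\|m_S-m_k\|_{2p}\le Cp^{k+1/2}/\sqrt d .$$
∎

### C.2 Proof of Theorem 4.1

For each $\theta$, $\Xi(\theta)$ is an average of $n$ independent centered variables bounded by 2. Thus $\mathbb E\|\Xi\|_4^4\le C/n^2$, and $\|\Xi\|_4^2\le d^{\epsilon/2}/n$ with probability $1-O(d^{-\epsilon})$. On this event,
$$\|\hat\Phi\|_2^2\le2A_0+2d^{\epsilon/2}/n\le2d^{-\epsilon/2}\kappa .$$
Lemma C.1 gives $\Lambda\le2d^{-\epsilon/2}$.

The proof of Theorem 3.1(b) now gives (8) with $P=d^{\Omega(1)}$. For small $c$ and all $s\le\exp(d^c)$, we have $s<T$ and $\sqrt s\,e^{-P/5}\le1/n$. Use $\Delta(\mu_s)\le\eta$ for $\hat\Phi\in\mathcal S$, and (8) for $F=\Xi^2$:
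$$\int\Phi^2d\mu_s\le2\int\hat\Phi^2d\mu_s+2\int\Xi^2d\mu_s\le C\big(\|\hat\Phi\|_2^2+\|\Xi\|_4^2+1/n\big)\le Cd^{-\epsilon/2}\kappa .$$
Comparison with the zero second layer gives $\int a_{\mu_s}^2d\mu_s\le1/\bar\lambda_a$. Therefore
$$\mathbb E[f_s(x)f^\circ(x)]=\int a_{\mu_s}\Phi\,d\mu_s\le C\sqrt\lambda\,d^{-\epsilon/4}.$$
Finally, $\mathcal R(f_s)\ge\mathcal R(0)-2\mathbb E[f_sf^\circ]$ and $\lambda\le1$. ∎

### C.3 Proof of Corollary 4.2

For $\varsigma\in\{\pm1\}^k$ and $r\in(0,1]$, let $\gamma_\varsigma=N(r\sqrt D(\varsigma,0),I_D)$. Let $\mu$ be the average of these measures, and define $a$ by
$$a\,d\mu=2^{-k}\sum_\varsigma\varsigma_1\cdots\varsigma_k\,d\gamma_\varsigma .$$
Then $|a|\le1$, and convexity gives $\mathrm{KL}(\mu\|\gamma)\le r^2D/2\le d$.

Put $g(z)=\mathbb E\sigma(z+Z)$. Multiplying each $\varsigma_l$ by the $l$-th coordinate of $x$ shows that
$$\int a\,h(x;\cdot)\,d\mu=b_rf^\circ(x),\qquad b_r=2^{-k}\sum_\varsigma\varsigma_1\cdots\varsigma_k\;g\Big(r\sum_l\varsigma_l\Big).$$
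As $r\to0$, the difference quotient $b_r/r^k$ tends to $g^{(k)}(0)=m_k\ne0$. Fix $r$ with $b_r\ne0$ and take $R=b_r^{-2}\ge1$. This proves the norm bound, and Theorem 4.4 of TS gives the first assertion.

Under (2), $\kappa=2d/(Rn)$. By Lemma C.2,
$$\frac\kappa{A_0+1/n}\ge c\min\{d,\,d^{k+1}/n\}\ge d^{\epsilon/2}.$$
Theorem 4.1, with $\epsilon/2$ in place of $\epsilon$, gives the second assertion.

For the third, use the kernel $\tilde k(x,x')=\sum_{|S|=k}x^Sx'^S$ and the estimator $\frac1n\sum_iy_i\tilde k(x_i,\cdot)$. Each of its $\binom dk$ Fourier coefficients is unbiased and has variance at most $1/n$. Its expected risk is at most $d^k/n\le d^{-\epsilon}$. ∎

### C.4 Proof of Theorem 4.3

Put $H=\kappa d^k$. The hypotheses give $n\ge d^{k+2/3}/H\ge d^{k+1/2}$.

By Bonami's inequality, $y$ has $L^p$ norm at most $p^{k/2}$. Symmetrization and Khintchine's inequality, applied for each $\theta$, give $\mathbb E\|\Xi\|_p^p\le(Cp^{(k+1)/2}/\sqrt n)^p$. Apply Markov's inequality and take a union bound over integers $p\ge2$. After rounding $p$ up, we find that with probability $1-o(1)$,
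$$\|\Xi\|_p\le C(\log d)\,p^{(k+1)/2}/\sqrt n\qquad\text{for all }p\ge2 .$$
By Lemma C.2, $\|\hat\Phi\|_2^2\le Cd^{-k}$. Lemma C.1 then gives $\Lambda\le C/H=o(1)$. Since $\bar\lambda_a/\omega\ge c$, Theorem 3.3 applies.

Let $A$ be a constant and $2\le p\le AH^{1/(j-1)}$, so that $p\le Ad^{1/(2k)}$. Lemma C.2, the bound on $\Xi$, and Lemmas C.1 and A.1 give, respectively, the three terms in
$$\frac1{\sqrt p}\Big\|\alpha_0-\frac{m_kf^\circ}{\sqrt{\kappa D^k}}\Big\|_p\le\frac{Cp^k}{\sqrt{Hd}}+\frac{Cp^{k/2}\log d}{\sqrt{n\kappa}}+\frac C{\sqrt H}=o(1).$$
Hence, uniformly in this range,
$$c\sqrt{p^{j-1}/H}-o(1)\le\frac{\|\alpha_0\|_p}{\sqrt p}\le C\sqrt{p^{j-1}/H}+o(1),$$
where $c$ and $C$ do not depend on $A$. Taking $A$ large shows that $p_*=\Theta(H^{1/(j-1)})$. This is below $\sqrt d$, and $p_*/\log d\to\infty$ because $H\ge(\log d)^k$. Theorem 3.3 gives $\log T=\Theta(H^{1/(j-1)})$. ∎
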